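\documentclass[runningheads]{llncs}
\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amsfonts}

\begin{document}
\title{The exact price of anarchy for related machine scheduling with divisible speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this paper, we determine the pure price of anarchy of utilitarian scheduling games on related machines with divisible speeds, that is, when every speed is an integer multiple of every smaller speed. Machines follow the Shortest Processing Time (SPT) policy with a common tie-breaking order, jobs minimize their own completion times, and the social cost is the sum of completion times. We prove that, over all numbers of machines, the pure price of anarchy is exactly $e/(e-1)\approx 1.582$. This matches the lower bound of Hoeksma and Uetz, whereas the best previous upper bound for $m$ machines with divisible speeds was $2-\frac{1}{2m}$. We also show that mixed Nash equilibria can exceed $e/(e-1)$, already for two divisible speeds.
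\end{abstract}

\section{Introduction}
When the users of a system choose their own resources, the outcome is usually worse than the one a central planner would select. The \emph{price of anarchy} of Koutsoupias and Papadimitriou \cite{KP} measures this loss by comparing the worst equilibrium with the optimum. Machine scheduling is one of the main settings in which it has been studied. Each job picks a machine, each machine orders its jobs by a fixed rule, and each job wants to finish as early as possible \cite{HMU,ILMS}.

We consider related machines, the \emph{Shortest Processing Time} rule, and the sum of completion times as the social cost. The pure Nash equilibria of this game are the schedules produced by the greedy algorithm of Ibarra and Kim \cite{IK}, see \cite{HMU,ILMS}. Hoeksma and Uetz \cite{HU} showed that the pure price of anarchy lies between $e/(e-1)$ and $2$, and Brokkelkamp \cite{Bro} recovered these bounds with the primal-dual method of Bil\`o \cite{Bilo}. Berger, Rouhani and Schr\"oder \cite{BRS} refined the dual solution and obtained $2-\frac{1}{4m-2}$ for $m$ machines and $3/2$ for two machines. They also singled out the class of \emph{divisible speeds}, which contains for instance all speed vectors consisting of powers of two, and proved the bound $2-\frac1{2m}$ for it. The recent paper \cite{Zhang} quotes the same bounds.

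In \cite{BRS}, divisibility removes a rounding loss, and the resulting bound still tends to $2$. We ask how much this assumption is really worth. The lower bound of \cite{HU} needs only one fast machine and many slow ones, and the two speeds can be taken divisible. Can a longer divisible chain of speeds, with any number of machines at each speed, be worse? We show that it cannot. For divisible speeds, every pure Nash equilibrium costs at most $e/(e-1)$ times the optimum, and this constant is best possible. Hence $e/(e-1)$ is also the exact approximation ratio of the Ibarra-Kim algorithm on this class. Our bound improves on \cite{BRS} for every $m\ge3$; for two machines, their bound of $3/2$ remains better. We also construct a mixed Nash equilibrium with two divisible speeds whose ratio is larger than $e/(e-1)$. Therefore our result cannot be obtained by an argument that extends to mixed equilibria, such as smoothness \cite{Rou}.

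On identical machines, pure equilibria are optimal \cite{CMM}, and on unrelated machines the pure price of anarchy is $4$ \cite{Cole,CQ}. Table \ref{tab} places our result among these bounds, using the three-field notation for scheduling problems.

\begin{table}
\caption{Published bounds and the result of this paper.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l||c|c|}
\hline
\textbf{Setting} & \textbf{Pure PoA, lower bound} & \textbf{Pure PoA, upper bound}\\ \hline
$P||\sum C_j$ & $1$ & $1$ \cite{CMM}\\ \hline
$Q2||\sum C_j$ & $1.188$ \cite{Bro} & $3/2$ \cite{BRS}\\ \hline
$Q||\sum C_j$ & $e/(e-1)$ \cite{HU} & $2-1/(4m-2)$ \cite{BRS}\\ \hline
$Q||\sum C_j$, divisible speeds & $e/(e-1)$ \cite{HU} & $2-1/(2m)$ \cite{BRS}\\
 & & $e/(e-1)$ (Theorem \ref{main})\\ \hline
$R||\sum w_jC_j$ & $4$ \cite{CQ} & $4$ \cite{Cole}\\ \hline
\end{tabular}
\end{table}

Like \cite{Bro,BRS}, we use dual fitting, but for a different linear program. Those works treat the processing times as variables. We keep them fixed, and fit the dual of the classical assignment problem between jobs and positions \cite{Horn}. The dual prices are read off from the equilibrium, and the bound is then verified one machine at a time.

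Section 2 defines the game and collects the properties of optimal schedules and equilibria that we need. Section 3 proves the upper bound and ends with the two lower bound examples. Section 4 concludes.

\section{Preliminaries}
There is a set $J$ of $n$ jobs with processing times, or \emph{sizes}, $0<p_1\le\dots\le p_n$, and a set $M$ of $m$ machines with speeds $s_i>0$. The speeds are \emph{divisible} if $s_i/s_l$ is an integer whenever $s_i\ge s_l$. In a strategy profile $\tau\in M^n$, job $j$ chooses machine $\tau_j$, and every machine processes its jobs in order of their indices. The completion times and the social cost are
\[
C_j(\tau)=\sum_{k\le j,\ \tau_k=\tau_j}\frac{p_k}{s_{\tau_j}},\qquad SC(\tau)=\sum_{j\in J}C_j(\tau).
\]
Throughout, $z^+=\max\{z,0\}$ and $\rho=e/(e-1)$. We often use the identities $1/\rho=1-1/e$ and $\rho+e=e\rho$.

\subsection{Optimal Schedules and Prices}
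If job $j$ is the $r$-th job from the end on machine $i$, then it contributes $p_j\cdot r/s_i$ to the social cost. We call $r/s_i$ the \emph{value} of this position. An optimal schedule $\tau^*$ assigns the largest jobs to the positions of smallest value \cite{HS}. We only need weak duality for this assignment problem.

\begin{lemma}\label{dual}
Let $A:[0,\infty)\to[0,\infty)$ vanish for all large arguments, and let $X(p)=\inf_{x\ge0}(A(x)+xp)$. Then
\[
SC(\tau^*)\ge\sum_{j\in J}X(p_j)-\sum_{i\in M}\sum_{r\ge1}A(r/s_i).
\]
\end{lemma}
\begin{proof}
A job $j$ in a position of value $x$ contributes $xp_j\ge X(p_j)-A(x)$. Each position is used at most once, and $A\ge0$. \qed
\end{proof}
We call $A(x)$ the \emph{price} of a position of value $x$.

\subsection{Pure Nash Equilibria and the Size Profile}
A profile $\tau$ is a \emph{pure Nash equilibrium} if no job can decrease its completion time by moving to another machine. The \emph{pure price of anarchy} of a class of instances is the supremum of $SC(\tau)/SC(\tau^*)$ over all its instances and their pure Nash equilibria.

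Fix a pure Nash equilibrium $\tau$ and write $C_j=C_j(\tau)$. Since job $j$ could move to the machine of job $j+1$, we have $C_1\le\dots\le C_n$. Define the \emph{size profile} by $q(0)=0$ and
\[
q(t)=\min\{p_j : C_j\ge t\}\qquad(0<t\le C_n).
\]
It is a nondecreasing, left-continuous step function, and $q(C_j)\le p_j\le q(t)$ for $t>C_j$. For every machine $i$ and every $t\le C_n$,
\begin{equation}\label{nash}
t-q(t)/s_i\ \le\ \text{the last completion time on $i$ strictly before $t$,}
\end{equation}
where the right-hand side is $0$ if there is none. This holds because the first job $j$ with $C_j\ge t$ does not want to move to $i$.

Define the \emph{rank} of a time $t$ as $\theta(t)=\int_t^{C_n}dt'/q(t')$, and the rank of job $j$ as $\theta_j=\theta(C_j)$. Ranks run backwards in time, from large jobs to small jobs. Let $c(\theta)$ be the time of rank $\theta$, with $c(\theta)=0$ for $\theta\ge\theta(0)$. The function $c$ is convex and piecewise linear, with slope $-q(c(\theta))$. Integrating this differential equation gives, for $x>0$, $T\ge0$ and $v\ge0$,
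\begin{equation}\label{decay}
t-xq(t)\le T\ \text{ for all }t\le c(\theta)\quad\Longrightarrow\quad c(\theta+v)-T\le e^{-v/x}\,(c(\theta)-T).
\end{equation}
Finally, for $0\le b\le C_n/e$ and $x\ge0$, let
\[
T(b,x)=\max_{0\le t\le eb}\,(t-xq(t)).
\]
This is nonnegative, and it is continuous and nondecreasing in $b$. Applying (\ref{decay}) with $v=x$ gives
\begin{equation}\label{window}
c(\theta(eb)+x)\le b+T(b,x)/\rho,
\end{equation}
which also holds for $x=0$.

\section{The price of anarchy of $Q||\sum C_j$ with divisible speeds}

\begin{theorem}\label{main}
If the speeds are divisible, then every pure Nash equilibrium $\tau$ satisfies $SC(\tau)\le\frac{e}{e-1}\,SC(\tau^*)$. No smaller constant is valid for all numbers of machines.
\end{theorem}

We first construct prices from the size profile. Next, we show that under these prices the jobs of each machine pay for all its positions, apart from a small deficit in one exceptional configuration. We then remove this deficit by a change of prices that faster machines can afford. Example \ref{extight} shows tightness.

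\subsection{Construction of the Prices}
Let $\Sigma=\{0\}\cup\{1/s_i,\,2/s_i: i\in M\}$. By divisibility,
\begin{equation}\label{div}
\text{every element of $\Sigma$ larger than $1/s_i$ is an integer multiple of $1/s_i$.}
\end{equation}
We let $\theta$ increase from $0$, and define a \emph{value} $x(\theta)$ and a \emph{level} $\beta(\theta)$, starting from $x=0$ and $\beta=C_n/e$. The process alternates between two modes. In a \emph{run}, $x$ increases at rate $1$ and $\beta$ is constant. In a \emph{hold}, $x$ and $c(\theta)-\beta$ are constant, so that $\beta$ decreases. The modes are governed by the inequalities
\begin{equation}\label{inv}
c(\theta+x'-x)-\beta\le T(\beta,x')/\rho\qquad(x'\in\Sigma,\ x'\ge x).
\end{equation}
By (\ref{window}) they are satisfied at the start, with equality for $x'=0$.

We begin with a hold at $0$. A hold at $x$ ends at the first moment at which (\ref{inv}) is an equality for some $x'>x$, which may be immediately. This happens at the latest when $\beta$ reaches $0$, since then the left-hand side is nonnegative and the right-hand side is $0$. We then run until the value reaches this $x'$, and start a hold there. Neither side of (\ref{inv}) changes during a run. Thus (\ref{inv}) is satisfied at the start of every hold, with equality for the current value. The hold at $\max\Sigma$ lasts until $\beta=0$, and is followed by an infinite run.

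Define the prices by
\[
A(x(\theta))=c(\theta)-\beta(\theta).
\]
The function $A$ is well defined and nonincreasing, and it vanishes for large $x$. In particular it is nonnegative. Let $X$ be as in Lemma \ref{dual}, and let $\xi_x$ be the first rank at which the value equals $x$.

\begin{lemma}\label{prices}
The prices have the following properties.
\begin{enumerate}
\item[(P1)] If there is a hold at $x$, then $T(b,x)\le\rho A(x)$ for all $b\le\beta(\xi_x)$.
\item[(P2)] For every $x\in\Sigma$, we have $\rho A(x)\le T(\beta(\xi_x),x)$.
\item[(P3)] For every $\theta$, we have $e\beta(\theta)\le c(\theta-x(\theta))$.
\item[(P4)] The function $x\mapsto A(x)+xp_j$ is nonincreasing up to $x(\theta_j)$ and nondecreasing afterwards. For every $\theta$,
\[
X(p_j)\ge C_j+(\theta_j-\theta+x(\theta))\,p_j-\beta(\theta).
\]
\item[(P5)] The \emph{gain} $g_j=X(p_j)-C_j/\rho$ of every job is nonnegative.
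\end{enumerate}
\end{lemma}
\begin{proof}
(P1) follows from the equality at the start of a hold, and (P2) is (\ref{inv}) at rank $\xi_x$.

Both sides of (P3) are constant in a run, so consider a hold at $x$ with $b=\beta(\theta)>0$. By (P1) and (\ref{window}), $c(\theta)=b+A(x)\ge c(\theta(eb)+x)$. Since $c$ is strictly decreasing while it is positive, $\theta-x\le\theta(eb)$. This proves (P3).

For (P4), let $f(\theta)=A(x(\theta))+x(\theta)p_j$ and $h(\theta)=(\theta-x(\theta))p_j+\beta(\theta)$. In a run, $h$ is constant and $f$ has derivative $p_j-q(c(\theta))$. In a hold, the roles of $f$ and $h$ are exchanged. This derivative is nonpositive before $\theta_j$ and nonnegative after it, so both functions are minimized at $\theta_j$. Hence $X(p_j)=f(\theta_j)=C_j+\theta_jp_j-h(\theta_j)\ge C_j+\theta_jp_j-h(\theta)$.

For (P5), choose $\theta$ with $\beta(\theta)=C_j/e$. Then $\theta-x(\theta)\le\theta_j$ by (P3), and (P4) gives $X(p_j)\ge C_j-C_j/e$. \qed
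\end{proof}

Define the \emph{slack} of machine $i$ as
\[
\Phi_i=\sum_{j:\,\tau_j=i}g_j-\sum_{r\ge1}A(r/s_i).
\]
Lemma \ref{dual} states that $SC(\tau^*)\ge SC(\tau)/\rho+\sum_i\Phi_i$. Our aim is therefore to make every slack nonnegative.

\subsection{The Slack of a Single Machine}
Fix a machine. By multiplying all sizes and speeds by a common factor, we may assume that its speed is $1$. This rescales ranks and values, but it leaves times, levels and prices unchanged. Now $1,2\in\Sigma$, and by (\ref{div}) every hold at a value above $1$ is at an integer.

For an integer $r\ge2$, \emph{period} $r$ is the interval of ranks $(\xi_r-1,\xi_r]$. It is part of a run, and its \emph{duration} is $c(\xi_r-1)-c(\xi_r)=A(r-1)-A(r)$. Let $\alpha=\xi_2-1$, which is the last rank of value $1$.

We renumber the jobs of our machine by increasing rank. Jobs $1,\dots,N$ are those of rank larger than $\alpha$, and job $0$ is the last one of rank at most $\alpha$. Job $l$ has rank $\theta_l$, gain $g_l$, completion time $c_l$ and size $w_l=c_l-c_{l+1}$, where $c_{N+1}=w_{N+1}=0$. If job $0$ does not exist, we put $c_0=\infty$ and $g_0=0$. By (\ref{nash}),
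\begin{equation}\label{gap}
t-q(t)\le c_{l+1}\ \text{ for } t\le c_l,\qquad w_{l+1}\le q(t)\le w_l\ \text{ for }c_{l+1}<t\le c_l.
\end{equation}
Hence the ranks of consecutive jobs differ by at least $1$, and a period contains at most one job of the machine. A period without such a job is \emph{empty}. A job $l\ge1$ that lies in no period lies in a hold at some integer $R\ge2$, and we say that it is \emph{held at $R$}.

Let $\eta_l(v)=(c(\theta_l+v)-c_{l+1})^+$ for $v\ge0$. This function is convex, and $\eta_l(0)=w_l$. By (\ref{decay}) and (\ref{gap}),
\begin{equation}\label{eta}
\eta_l(v+v')\le e^{-v'}\eta_l(v),\qquad \sum_{k\ge2}\eta_l(v+k)\le(\eta_l(v+1)-w_{l+1})^+.
\end{equation}
For the second inequality, note that the last positive term of the sequence $\eta_l(v+k)$ is at least $w_{l+1}$ below its predecessor. Every term is also at most half of its predecessor, so the claim follows by backward induction.

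\paragraph{Surcharges.}
To prepare for the change of prices, we allow some jobs to give up part of their gain. Each job $j$ held at $R$ is given a number $\hat\beta_j\ge\beta(\theta_j)$ with
\begin{equation}\label{adm}
\hat\beta_j\le\beta(\xi_R),\qquad T(\hat\beta_j,R)\le\rho\,(c_j-\hat\beta_j).
\end{equation}
By (P1), the choice $\hat\beta_j=\beta(\theta_j)$ is always possible, and we require it if $R\le3$. We call $\hat\beta_j-\beta(\theta_j)$ a \emph{surcharge}. Let $\hat\Phi$ be the slack of the machine minus the sum of its surcharges.

\paragraph{The exceptional configuration.}
If job $l$ lies in period $r$, let $\varphi=\xi_r-\theta_l\in[0,1)$ and define its \emph{loss} as
\[
\ell_l=\varphi w_l-(c_l-c(\xi_r))=\eta_l(\varphi)-(1-\varphi)w_l.
\]
Held jobs have loss $0$. With $r(l)=\lceil x(\theta_l)\rceil$, property (P4) gives
\begin{equation}\label{Xl}
X(w_l)=A(r(l))+r(l)w_l-\ell_l.
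\end{equation}
Let $S=g_0+c_1/\rho-A(1)$. The machine is \emph{exceptional} if job $1$ lies in period $2$, job $2$ is held at $2$, and $u=c_2-\rho A(2)$ is larger than $w_1/(e-1)$. In that case its \emph{deficit} is
\begin{equation}\label{deficit}
D=\ell_1-S-\frac{2w_1-(2e-4)u}{e}.
\end{equation}
These notions do not depend on the surcharges.

\begin{proposition}\label{one}
For any surcharges as above, $\hat\Phi\ge-D$ if the machine is exceptional, and $\hat\Phi\ge0$ otherwise.
\end{proposition}

We prove this with four lemmas. The first three assume $N\ge1$ or are purely numerical.

Let $r_0\ge1$ be the number of positive integers $r$ with $\xi_r<\theta_1$. Every period $r>r_0$ \emph{belongs to} the last job $l$ with $\theta_l\le\xi_r$. If this period is empty, its \emph{error} is $c(\xi_r)-c_{l+1}$. Let $\varepsilon_l$ be the loss of job $l$ plus the errors of the empty periods that belong to it. Let $F_l$ be the total duration of the periods that belong to job $l$. Then $\sum_{l\ge1}F_l=A(r_0)$.

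Start a counter at $-r_0$ and pass through the ranks in increasing order. Add $1$ at every held job, and subtract $1$ at the end of every empty period $r>r_0$. Directly after a job $j$ held at $R$, the counter equals $j-R$. If job $j$ makes the counter reach $l>-r_0$ for the first time, we say that $j$ \emph{sets} $b_l=\hat\beta_j$. If $l$ is never reached, we put $b_l=0$. In particular, $b_l=0$ for $l\ge N-1$.

\begin{lemma}\label{account}
Let $z_r=A(r)+b_{1-r}-c_1$, $d_l=eb_{l-1}-c_{l+1}$ and $B_l=2w_l-d_l-e\varepsilon_l$. Then
\[
e\hat\Phi\ge e\Big(S-\sum_{r=2}^{r_0}z_r\Big)+\sum_{l=1}^NB_l.
\]
\end{lemma}
\begin{proof}
Let $Y_r$ be the completion time of the first job $l\ge1$ with $r(l)\ge r$, or $0$ if there is none. Then $\sum_{l\ge1}r(l)w_l=\sum_{r\ge1}Y_r$. By (P5) we may drop the gains of the jobs before job $0$. So (\ref{Xl}) shows that the slack is at least
\[
g_0+\sum_{r\ge1}(Y_r-A(r))+\sum_{l\ge1}(A(r(l))-c_l)+\sum_{l\ge1}(c_l/e-\ell_l).
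\]
Consider the first two sums. If job $l$ lies in period $r$, then their two terms cancel. An index $r\le r_0$ contributes $c_1-A(r)$. An empty period $r>r_0$ contributes $\beta(\xi_r)$ minus its error. A held job $j$ contributes $-\beta(\theta_j)$, which becomes $-\hat\beta_j$ after its surcharge.

Suppose that job $j$ is held at $R$ and raises the counter from $l-1$ to $l$ without setting $b_l$. Match it with the most recent step from $l$ to $l-1$. That step is an empty period $r\le R$, and $\hat\beta_j\le\beta(\xi_R)\le\beta(\xi_r)$. Different jobs are matched with different periods. Therefore
\[
\hat\Phi\ge g_0+\sum_{r=1}^{r_0}(c_1-A(r)-b_{1-r})+\sum_{l=1}^N(c_l/e-b_l-\varepsilon_l).
\]
Using $\sum_{l=1}^N(2w_l+c_{l+1})=c_1+\sum_{l=1}^Nc_l$, this is the claimed inequality. \qed
\end{proof}

The numbers $b_l$ can be bounded as follows. Suppose that $b$ is set by a job $j$ held at $R$, and let $T=T(b,R)$. By (\ref{adm}), $eb\le T+e(c_j-T)$. Every job $k\ge1$ with $c_k\le eb$ satisfies $c_k-T\le Rq(c_k)\le Rw_k$, and hence $c_{k+1}-T\le(1-1/R)(c_k-T)$. Thus, for $1\le k\le j$ with $c_k\le eb$,
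\begin{equation}\label{record}
eb-c_k\le\big(e(1-1/R)^{j-k}-1\big)(c_k-T),\qquad c_k-T\le Rw_k.
\end{equation}
We mostly use this with $j-k=R-2$, so we define $k_R=e(1-1/R)^{R-2}-1>0$. Note that $k_2=e-1$.

\begin{lemma}\label{num}
For every integer $R\ge3$, we have $(R-1)k_R\le1.63$, hence $Rk_R<e$, and
\[
(1+1/k_R)(1-e^{-1/R})\ge1/\rho.
\]
\end{lemma}
\begin{proof}
For $R=3,4,5$, the values of $(R-1)k_R$ are $1.624\ldots$, $1.587\ldots$ and $1.567\ldots$. The values of the product are $0.6324\ldots$, $0.6393\ldots$ and $0.6439\ldots$, whereas $1/\rho=0.6321\ldots$.

Let $R\ge6$ and $z=1/R$. The standard inequality $e<(1+\frac1{R-1})^{R-1/2}$ gives $1+k_R<(1+\frac1{R-1})^{3/2}=(1-z)^{-3/2}$. Hence $(R-1)k_R\le\frac32+\frac{3}{8(R-1)}<1.63$. Moreover, the product is at least
\[
\frac{z-z^2/2}{1-(1-z)^{3/2}}\ge\frac{1-z/2}{3/2-3z/8}>0.637.
\]
\qed
\end{proof}

Let $\kappa=3-e$. It satisfies $e+\kappa\rho=2\rho$.

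\begin{lemma}\label{gaplemma}
For $1\le l\le N$, we have $B_l\ge\kappa(w_l-\rho F_l)$, unless $l=1$ and the machine is exceptional.
\end{lemma}
\begin{proof}
Scale all sizes so that $w_l=1$, and omit the index $l$ from $B,F,d,\varepsilon,\eta,\ell$. If $d>0$, then $b_{l-1}$ is set by job $l-1+R$, which is held at some $R\ge2$. In that case let $u=c_{l+1}-T(b_{l-1},R)$. By (\ref{record}),
\begin{equation}\label{du}
d\le k_Ru,\qquad u\le Rw_{l+1},\qquad\text{and}\quad u\le R-1\ \text{ if }d>1,
\end{equation}
where the last inequality uses $c_l<eb_{l-1}$. So $d\le e-1$ in all cases. If no period belongs to job $l$, then $B=2-d\ge\kappa$ and we are done.

Otherwise, let $v=0$ if job $l$ lies in a period. If it is held, let $\theta_l+v$ be the rank at which its first period starts. Put $a=\eta(v)\le1$ and $a'=\eta(v+1)\le a/e$. We claim that
\begin{equation}\label{epsF}
\varepsilon\le\sum_{k\ge1}\eta(v+k),\qquad F\ge a-a'\ge a/\rho.
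\end{equation}
For a held job this is immediate. For a job in a period, $\varepsilon\le\eta(\varphi)-(1-\varphi)+\sum_{k\ge1}\eta(\varphi+k)$. This bound is convex in $\varphi$, and it equals $\sum_{k\ge1}\eta(k)$ at both $\varphi=0$ and $\varphi=1$. Convexity also gives $\ell\le\eta(1)$, and the period has duration at least $(1-\varphi)+(1-\eta(\varphi))=1-\ell$. This proves (\ref{epsF}).

\emph{(1) $d>0$ and $R=2$.} Job $l+1$ is held at $2$, so only period $2$ can belong to job $l$. Hence $l=1$, job $1$ lies in period $2$, and $d=(e-1)(c_2-\rho A(2))$. If the machine is not exceptional, then $d\le1$. Since $\varepsilon=\ell\le1/e$ and $F\ge1/\rho$, we obtain $B\ge0\ge\kappa(1-\rho F)$.

In the remaining cases $d\le0$ or $R\ge3$, and so $d\le ew_{l+1}$ by (\ref{du}) and Lemma \ref{num}.

\emph{(2) $d\le1$.} By (\ref{eta}) and (\ref{epsF}), $e\varepsilon\le a+(a-d)^+$. Thus $d+e\varepsilon\le1+a$, and $B\ge1-a\ge\kappa(1-\rho F)$.

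\emph{(3) $d>1$.} Now $w_{l+1}>1/e$, so $\varepsilon\le a'$ by (\ref{eta}). Since $c_l<eb_{l-1}$, inequality (\ref{decay}) applies with $x=R$ and gives $a'\le(u+a)e^{-1/R}-u$. Hence
\[
B-\kappa+\kappa\rho F\ge e-1-k_Ru-2\rho\big((u+a)e^{-1/R}-u\big)+\kappa\rho a.
\]
The right-hand side decreases in $a$. For $a=1$ it equals
\[
2\rho-1-k_Ru-2\rho\big(1-(u+1)(1-e^{-1/R})\big).
\]
This is affine in $u$, and $1/k_R\le u\le R-1$ by (\ref{du}). At $u=1/k_R$, Lemma \ref{num} shows that it is at least $2\rho-2-2\rho/e=0$. At $u=R-1$, the large bracket is at most $1/(2R)$, so the expression is at least $2\rho-1-1.63-\rho/3>0$. \qed
\end{proof}

It remains to treat the positions that come before job $1$.

\begin{lemma}\label{top}
Let $\Delta=A(1)-c_1/\rho$. Then
\begin{enumerate}
\item[(a)] $\rho A(2)\le c_1$;
\item[(b)] $eS\ge\Delta^+$;
\item[(c)] if $N\ge1$, then $\sum_{r=2}^{r_0}z_r\le S$.
\end{enumerate}
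\end{lemma}
\begin{proof}
\emph{(a)} Since $\beta(\xi_2)=\beta(\alpha)$, property (P2) gives a time $t^*\le e\beta(\alpha)$ with
\begin{equation}\label{tstar}
\rho A(2)\le t^*-2q(t^*).
\end{equation}
If $t^*\le c_0$, the claim follows from (\ref{gap}). Suppose that $t^*>c_0$. By (P3), $t^*\le c(\alpha-1)$, and only job $0$ can have its rank in $(\alpha-1,\alpha]$. So (\ref{nash}) gives $t^*-q(t^*)\le c_0$. Since also $q(t^*)\ge w_0$, the claim follows.

\smallskip
\emph{(b)} We first note a consequence of (P4). Let $\theta\ge\theta_0$ be a rank of value $1$, and let $\varphi=\theta-\theta_0$. Then $X(w_0)\ge c_0+(1-\varphi)w_0-\beta(\theta)$ and $A(1)=c_1+\eta_0(\varphi)-\beta(\theta)$. Hence
\begin{equation}\label{S}
S=X(w_0)-A(1)-w_0/\rho\ \ge\ w_0/e+(1-\varphi)w_0-\eta_0(\varphi).
\end{equation}
If $\Delta\le0$, then $S=g_0-\Delta\ge0$. Let $\Delta>0$. By (P2) and (\ref{gap}), job $0$ exists and $e\beta(\xi_1)>c_0$.

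If $\theta_0\ge\xi_1$, then (\ref{S}) with $\varphi=0$ gives $S\ge w_0/e$, while (a) gives $\Delta\le A(1)-A(2)\le w_0$. Otherwise $\varphi=\xi_1-\theta_0$ lies in $(0,1)$ by (P3), and
\[
\eta_0(\varphi)\le e^{-\varphi}w_0\le w_0/e+(1-\varphi)w_0/\rho.
\]
So (\ref{S}) gives $S\ge(1-\varphi)w_0/e$, while $\Delta=\eta_0(\varphi)+c_1/e-\beta(\xi_1)<\eta_0(\varphi)-w_0/e\le(1-\varphi)w_0$.

\smallskip
\emph{(c)} By (b) we may assume $r_0\ge2$, and it suffices to prove $z_2\le S$ and $z_r\le0$ for $3\le r\le r_0$. Fix $r$ and let $b=b_{1-r}$. If $eb\le c_1$, then $z_r\le0$ by (a). So assume that $eb>c_1$. Then $b$ is set by job $R+1-r$, which is held at some $R\ge r$. If $R=r\le3$, this is job $1$ and it has no surcharge, so $z_r=0$. In all other cases we use (\ref{record}) with $k=1$, which gives
\[
b\le c_1/e+m_rw_1,\qquad\text{where } m_r=R\big((1-1/R)^{R-r}-1/e\big).
\]
By Lemma \ref{num}, $m_2=Rk_R/e$ is less than $1$ for $R\ge3$, and less than $0.8$ for $R\ge4$. The increment $m_{r+1}-m_r=(1-1/R)^{R-r-1}$ is at most $1$ for $r<R$, and at most $e^{-1/4}<0.8$ for $r=2$ and $R\ge4$. Hence $m_r\le r-1.4$ whenever $3\le r\le R$ and $R\ge4$.

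\emph{(1) $r\ge3$.} We claim that $\rho A(2)\le c_2$. If $t^*\le c_0$, this follows from (\ref{tstar}) and (\ref{gap}), because $q(t^*)\ge w_1$ when $t^*>c_1$. Suppose that $t^*>c_0$, and let $\eta=c(\xi_2)-c_1$. Then $\eta\le w_0/e$ by (\ref{eta}), and
\[
\rho A(2)\le e\beta(\alpha)-2w_0=e(c_1+\eta-A(2))-2w_0.
\]
Using $\rho+e=e\rho$, we get $\rho A(2)\le c_1-w_0/e$. Period $3$ lies between $\xi_2$ and $\theta_1$, so $w_1\le\eta\le w_0/e$. This proves the claim.

The periods $3,\dots,r$ come before job $1$, so each has duration at least $w_1$. Therefore
\[
z_r\le c_2/\rho-(r-2)w_1+c_1/e+(r-1.4)w_1-c_1=(0.6-1/\rho)w_1<0.
\]

\emph{(2) $r=2$ and $t^*\le c_0$.} Let $d=eb-c_1>0$ and $u=c_1-T(b,R)$. By (\ref{record}) and Lemma \ref{num}, $d\le k_Ru\le(e-1)u/(R-1)$. We have $t^*-q(t^*)\le c_1$. If $t^*\le eb$, then also $t^*-Rq(t^*)\le c_1-u$, and a convex combination of the two inequalities gives $t^*-2q(t^*)\le c_1-u/(R-1)$. If $t^*>eb$, then $q(t^*)\ge t^*-c_1>d$, and so $t^*-2q(t^*)<c_1-d$. In both cases $\rho A(2)\le c_1-d/(e-1)$, which is equivalent to $z_2\le0$.

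\emph{(3) $r=2$ and $t^*>c_0$.} Now $\beta(\alpha)>c_0/e$, and $\varphi=\alpha-\theta_0$ lies in $[0,1)$ by (P3). Since $b\le\beta(\alpha)$ and $b\le c_1/e+w_1$,
\[
z_2=\eta_0(\varphi+1)-(\beta(\alpha)-b)\le\eta_0(\varphi+1)-(w_0/e-w_1)^+.
\]
By convexity in $\varphi$ and by (\ref{eta}),
\[
\eta_0(\varphi)+\eta_0(\varphi+1)-(1-\varphi)w_0\le\eta_0(1)+\eta_0(2)\le w_0/e+(w_0/e-w_1)^+.
\]
Together with (\ref{S}) for $\theta=\alpha$, this gives $z_2\le S$. \qed
\end{proof}

\begin{proof}[of Proposition \ref{one}]
If $N=0$, then $c_1=0$. Lemma \ref{top} gives $A(2)=0$ and $\hat\Phi\ge g_0-A(1)=S\ge0$.

Let $N\ge1$, and suppose that the machine is not exceptional. Lemma \ref{gaplemma} gives $\sum_lB_l\ge\kappa(c_1-\rho A(r_0))$. If $r_0\ge2$, then $\hat\Phi\ge0$ follows from Lemma \ref{account} and Lemma \ref{top}(a),(c). If $r_0=1$, then $e\hat\Phi\ge eS-\kappa\rho\Delta\ge0$ by Lemma \ref{top}(b), since $\kappa\rho<1$.

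If the machine is exceptional, then $r_0=1$, $b_0=c_2-A(2)$, and only period $2$ belongs to job $1$. Thus $B_1=2w_1-(e-1)u-e\ell_1$ with $u=c_2-\rho A(2)$, and Lemma \ref{gaplemma} gives $\sum_{l\ge2}B_l\ge\kappa u$. As $e-1-\kappa=2e-4$, Lemma \ref{account} yields $\hat\Phi\ge-D$. \qed
\end{proof}

\subsection{Removing the Deficits}
A positive deficit turns out to force a large jump in the size profile. This jump leaves the faster machines with gains to spare. We keep the notation of the previous subsection.

\begin{lemma}\label{repair}
Suppose that the machine is exceptional and $D>0$.
\begin{enumerate}
\item[(a)] If all prices on the interval $(1,4/3)$ are raised by at least $D$, then $X(w_1)$ increases by at least $D$.
\item[(b)] Every machine of speed $K\ge4$ has at least $\lfloor K/3\rfloor$ jobs in the hold at value $1$ for which a surcharge of $D$ satisfies (\ref{adm}).
\end{enumerate}
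\end{lemma}
\begin{proof}
Scale all sizes so that $w_1=1$. Let $T=\rho A(2)$, $u=c_2-T$, $\varphi=\xi_2-\theta_1$, and $L(u)=(2-(2e-4)u)/e$. Thus $D+S=\ell_1-L(u)$, where $S\ge0$.

Since $u>1/(e-1)$, we have $e\beta(\theta_2)>c_1$. So (P1) gives $t-2q(t)\le T$ for all $t\le c_1$. In particular $u\le1$, and (\ref{decay}) yields $\ell_1\le\varphi-(1+u)(1-e^{-\varphi/2})$. Let $h(\varphi)=\varphi-2(1-e^{-\varphi/2})$. As $1-e^{-1/2}<0.394$ and $L(u)\ge0.2072+0.528(1-u)$, we obtain
\[
0<D+S\le h(\varphi)-0.2072-0.134(1-u).
\]
The function $h$ is increasing, with $h(0.98)<0.2053$ and $h(1)<0.2131$. Therefore
\[
\varphi>0.98,\qquad u>0.95,\qquad D+S<0.006,\qquad \ell_1>0.2.
\]
Since $g_0\ge0$, we have $A(1)\ge c_1/\rho-S$. So period $2$ has duration at least $(1+u)/\rho-S>1.22$. This duration equals $c(\alpha)-c_1+\varphi-\ell_1$, and hence $c(\alpha)-c_1>0.42$. On the other hand, $\theta_1-\alpha=1-\varphi<0.02$ implies
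\begin{equation}\label{jump}
t-c_1<0.02\,q(t)\qquad\text{for }c_1<t\le c(\alpha).
\end{equation}
In particular, $q(c(\alpha))>21$.

\smallskip
\emph{(a)} Let $f(x)=A(x)+x$. By (P4), $f$ is nonincreasing up to $2-\varphi\in(1,4/3)$ and nondecreasing afterwards, and its minimum is $X(w_1)$. It therefore suffices to show that $f(1)$ and $f(4/3)$ are at least $X(w_1)+D$. First,
\[
f(1)-X(w_1)=c(\alpha)-c_1-(1-\varphi)>0.4.
\]
Second, $c(\alpha+\frac13)-T\ge u+\frac23$, because $q\le1$ below $c_1$. By (\ref{decay}),
\[
f(2)-f(\tfrac43)=\tfrac23-\big(c(\alpha+\tfrac13)-c(\alpha+1)\big)\le\tfrac23-(u+\tfrac23)(1-e^{-1/3})\le0.195+0.284(1-u),
\]
which is less than $L(u)$. As $f(2)=X(w_1)+\ell_1$, we get $f(4/3)\ge X(w_1)+\ell_1-L(u)\ge X(w_1)+D$.

\smallskip
\emph{(b)} Let $T'=\rho(A(1)-D)$, so that $T'\ge c_1-\rho(S+D)>c_1-0.01$. By (\ref{gap}) and (\ref{jump}), $t-q(t)\le c_1-0.98<T'$ for all $t\le c(\alpha)$. By (P2), some $t\le e\beta(\xi_1)$ has $t-q(t)>T'$. Let $t_1$ be the infimum of all such $t$, and let $Q=q(t_1)$. Since $q$ is nondecreasing and left-continuous,
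\[
c(\alpha)\le t_1<e\beta(\xi_1),\qquad T(t_1/e,1)\le T',\qquad t_1-T'\ge Q\ge q(c(\alpha))>21.
\]
Put $t_2=T'+(t_1-T')/e\le t_1$. By (\ref{jump}), $c(\alpha)-T'<0.02Q+0.01<0.021Q$, and so $t_2-c(\alpha)>Q/3$.

Consider a machine of speed $K$. By (\ref{nash}), it completes a job in $[t-Q/K,t)$ whenever $Q/K<t\le t_1$. Hence it completes at least $\lfloor K/3\rfloor$ jobs in $[c(\alpha),t_2)$. Let $C$ be the completion time of such a job, and let $\hat\beta=C-A(1)+D$. Then
\[
\hat\beta=C-T'/\rho<t_1/e<\beta(\xi_1).
\]
In particular $C<A(1)+\beta(\xi_1)=c(\xi_1)$, so the job lies in the hold at value $1$, and its level is $\hat\beta-D$. Finally, $T(\hat\beta,1)\le T'=\rho(C-\hat\beta)$. After rescaling the speed of that machine to $1$, the job is held at $R=K$, and these two bounds on $\hat\beta$ are exactly (\ref{adm}). \qed
\end{proof}

\begin{proof}[of the upper bound in Theorem \ref{main}]
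We return to the original speeds. For each speed $s$ that occurs, let $\delta_s$ be the largest positive deficit of an exceptional machine of speed $s$, or $0$ if there is none. Let $A'$ be obtained from $A$ by adding $\delta_s$ on the interval $(\frac1s,\frac4{3s})$, for every $s$. These intervals are disjoint, because distinct speeds differ by a factor of at least $2$. Let $X'\ge X$ correspond to $A'$.

By divisibility, machine $i$ has a position with value in $(\frac1s,\frac4{3s})$ only if $s_i=Ks$ for an integer $K\ge4$. It then has at most $\lfloor K/3\rfloor$ such positions. By Lemma \ref{repair}(b), we can put a surcharge of $\delta_s$ on equally many of its jobs in the hold at $1/s$. Different speeds $s$ use different holds, and hence different jobs. With these surcharges, the quantity $\hat\Phi$ of machine $i$ equals $\sum_{j:\tau_j=i}g_j-\sum_rA'(r/s_i)$.

By Proposition \ref{one}, this is nonnegative unless machine $i$ is exceptional with a deficit $D>0$. In that case it is at least $-D$, and by Lemma \ref{repair}(a) the machine has a job $j$ with $X'(p_j)\ge X(p_j)+D$. So for every machine $i$,
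\[
\sum_{j:\,\tau_j=i}\big(X'(p_j)-C_j/\rho\big)\ge\sum_{r\ge1}A'(r/s_i).
\]
Summing over the machines and applying Lemma \ref{dual} to $A'$ gives $SC(\tau^*)\ge SC(\tau)/\rho$. \qed
\end{proof}

\subsection{Tightness and Mixed Equilibria}
The following variant of the instance of Hoeksma and Uetz \cite{HU} completes the proof of Theorem \ref{main}.

\begin{example}\label{extight}
Take one machine of integer speed $s\ge2$ and $n$ machines of speed $1$, and let $p_j=(\frac{s}{s-1})^j$. If all jobs choose the fast machine, then $C_j=p_j-1<p_j$, so this is a pure Nash equilibrium. Compare it with the schedule that keeps the $s$ largest jobs on the fast machine and gives every other job a slow machine of its own. As $n\to\infty$, the two social costs divided by $p_n$ tend to $s$ and $s(1-(1-1/s)^s)$, respectively. The quotient of these limits tends to $e/(e-1)$ as $s\to\infty$.
\end{example}

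In a \emph{mixed Nash equilibrium}, the jobs randomize independently, and no job can decrease its expected completion time by a deviation. Theorem \ref{main} does not extend to this setting.

\begin{theorem}\label{mixed}
There is an instance with two divisible speeds that has a mixed Nash equilibrium with expected social cost larger than $1.5826\cdot SC(\tau^*)$, and hence larger than $\frac{e}{e-1}\,SC(\tau^*)$.
\end{theorem}
\begin{proof}
Let $s$ be a large even integer. Take one machine of speed $s$ and $13s$ machines of speed $1$. There are $8s$ unit jobs, and $6s$ large jobs of sizes $(\frac s{s-1})^k$ for $k=1,\dots,6s$.

Sort the \emph{fast} numbers $k/s$, for $1\le k\le3s/2$, together with the \emph{slow} numbers $1+(k-1)/(13s)$, for $1\le k\le13s/2$, in nondecreasing order. If the $j$-th number is fast, then the $j$-th unit job chooses the fast machine. Otherwise it chooses a slow machine uniformly at random. Its expected completion time is the $j$-th number, which is at most $3/2$. On a machine of the other type, its expected completion time would be the next number of that type, or at least $3/2$ if none is left. So the unit jobs play best responses.

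All large jobs choose the fast machine. A large job of size $p$ then completes at time $\frac32+p-1=\frac12+p$. Every slow machine has expected load $\frac12$, so no deviation is profitable.

As $s\to\infty$, the expected social cost divided by $s$ tends to
\[
\frac98+\frac{65}8+3+(e^6-1)=e^6+\frac{45}4.
\]
Now put the $s$ largest jobs on the fast machine, and each of the other $13s$ jobs on a slow machine of its own. The cost of this schedule divided by $s$ tends to
\[
8+(e^5-1)+\int_0^1te^{6-t}\,dt=e^6-e^5+7.
\]
The quotient of the two limits is $1.58264\ldots$, whereas $e/(e-1)=1.58197\ldots$. \qed
\end{proof}

\section{Conclusion and Future Research Ideas}
We showed that the pure price of anarchy of the SPT scheduling game on related machines with divisible speeds is exactly $e/(e-1)$. Within this class, no combination of intermediate speeds exceeds the worst case for one fast machine and many slow ones. The same constant is the exact approximation ratio of the Ibarra-Kim algorithm on this class, while mixed equilibria can be strictly worse.

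The proof relies on divisibility through (\ref{div}) and in the removal of the deficits, and it makes no claim about arbitrary speeds. It would be interesting to know whether it suffices that distinct speeds differ by a factor of at least two. We also leave open the exact value for a fixed number of machines with divisible speeds, and the exact value for mixed equilibria. For the latter, we did not try to optimize the bound in Theorem \ref{mixed}.

\begin{thebibliography}{99}
\bibitem{BRS} Berger, A., Rouhani, A., Schr\"oder, M.: An improved bound for the price of anarchy for related machine scheduling. Discrete Optimization 58, 100911 (2025). arXiv:2401.05740
\bibitem{Bilo} Bil\`o, V.: A unifying tool for bounding the quality of non-cooperative solutions in weighted congestion games. Theory of Computing Systems 62 (2018)
\bibitem{Bro} Brokkelkamp, R.: How Close Does It Get? PhD thesis, University of Amsterdam (2022)
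\bibitem{Cole} Cole, R., Correa, J.R., Gkatzelis, V., Mirrokni, V., Olver, N.: Decentralized utilitarian mechanisms for scheduling games. Games and Economic Behavior 92 (2015)
\bibitem{CMM} Conway, R.W., Maxwell, W.L., Miller, L.W.: Theory of Scheduling. Addison-Wesley (1967)
\bibitem{CQ} Correa, J.R., Queyranne, M.: Efficiency of equilibria in restricted uniform machine scheduling with total weighted completion time as social cost. Naval Research Logistics 59 (2012)
\bibitem{HMU} Heydenreich, B., M\"uller, R., Uetz, M.: Games and mechanism design in machine scheduling: an introduction. Production and Operations Management 16 (2007)
\bibitem{HU} Hoeksma, R., Uetz, M.: The price of anarchy for utilitarian scheduling games on related machines. Discrete Optimization 31 (2019)
\bibitem{Horn} Horn, W.A.: Minimizing average flow time with parallel machines. Operations Research 21 (1973)
\bibitem{HS} Horowitz, E., Sahni, S.: Exact and approximate algorithms for scheduling nonidentical processors. Journal of the ACM 23 (1976)
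\bibitem{IK} Ibarra, O.H., Kim, C.E.: Heuristic algorithms for scheduling independent tasks on nonidentical processors. Journal of the ACM 24 (1977)
\bibitem{ILMS} Immorlica, N., Li, L., Mirrokni, V.S., Schulz, A.S.: Coordination mechanisms for selfish scheduling. Theoretical Computer Science 410 (2009)
\bibitem{KP} Koutsoupias, E., Papadimitriou, C.: Worst-case equilibria. Computer Science Review 3 (2009)
\bibitem{Rou} Roughgarden, T.: Intrinsic robustness of the price of anarchy. Journal of the ACM 62 (2015)
\bibitem{Zhang} Zhang, L.: The price of anarchy in scheduling games under mixed SPT--LPT coordination mechanisms: Exact and speed-dependent bounds. arXiv:2612.13182 (2026)
\end{thebibliography}
\end{document}
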